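# Statistical Leverage Score Sampling without Oversampling in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for the Nyström method with independent leverage score sampling asks for order $d_{stat}\log d_{stat}$ landmarks, where $d_{stat}$ is the statistical dimension. We prove that for Gaussian and other smooth stationary kernels the true threshold is $d_{stat}$ itself. For inputs with a density bounded above and below on a cube, in dimension at least two and under the usual polynomial scalings, $(1+\epsilon)d_{stat}$ independent draws give spectral error at most $n\lambda^{1-\epsilon}$. No matrix of rank $(1-\epsilon)d_{stat}$ has error below $n\lambda^{1+\epsilon}$. When the bandwidth shrinks, scores computed in linear time from the formula of Chen and Yang suffice, and $(1+\epsilon)d_{stat}$ landmarks match the risk of exact kernel ridge regression. The underlying fact is that a Poisson process samples band-limited functions at every intensity above Landau's density. It also implies that random landmarks beat every lattice for Gaussian and sufficiently smooth Matérn kernels.

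## 1 Introduction

Kernel ridge regression (KRR) on $n$ inputs in $\mathbb R^d$ requires solving a dense linear system in the kernel matrix $K_n$. The Nyström method keeps only $d_{sub}$ columns, whose inputs are called landmarks, and then costs $O(nd_{sub}^2)$. The benchmark for $d_{sub}$ is the statistical dimension $d_{stat}$, a soft count of the eigenvalues that survive regularization.

Chen and Yang (2021) gave a closed-form approximation to the statistical leverage scores of a stationary kernel, so that landmarks can be drawn independently without evaluating the kernel. The remaining cost is set by the number of draws. This paper determines that number to first order for smooth kernels.

### 1.1 Related Works

Analyses of leverage score sampling use matrix concentration and require $d_{stat}$ times a logarithm (Alaoui and Mahoney, 2015; Rudi et al., 2015; Musco and Musco, 2017). Epperly et al. (2026) give a recent survey. The logarithm is necessary for general matrices by the coupon collector problem. It is also necessary for worst-case $L_2$ recovery in Sobolev spaces from uniform samples (Krieg et al., 2022). For smooth kernels, fill distance arguments give exponential rates without sharp constants in the exponent (Rieger and Zwicknagl, 2010; Belkin, 2018).

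Oversampling factors close to one are known for *dependent* selection rules. These include determinantal sampling (Dereziński and Mahoney, 2021) and spectral sparsification (Batson et al., 2012; Bartel et al., 2023). Such rules compute with the kernel matrix or its eigenvectors.

In sampling theory, Landau (1967) showed that stable sampling needs a density at least equal to the volume of the spectrum. Lattices lose a sphere packing factor (Petersen and Middleton, 1962), while certain quasicrystals approach Landau's bound (Matei and Meyer, 2010). Homogeneous Poisson samples are not stable sampling sets, and the local stability results of Bass and Gröchenig (2010, 2013) carry a logarithm.

### 1.2 Our Contribution

We show that independent sampling attains the oversampling factor one.

- Theorem 1 proves this for exact leverage scores and kernels whose spectral density decays like $\exp(-\|s\|^\beta)$. The bandwidth may be fixed or shrinking.
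- Theorem 2 treats the analytic scores with shrinking bandwidth. The spectral error divided by $n\lambda$ drops from infinity to zero as $d_{sub}/d_{stat}$ crosses one.
- Theorem 3 is a sampling inequality at Landau's density, and it applies to every stationary kernel. For Matérn kernels, the oversampling factor needed in the trace norm tends to one as the smoothness grows (Corollary 4).

We are not aware of an earlier result that identifies this constant for independent landmarks in dimension two or more.

The proofs use three classical tools: the ghost sample of Vapnik and Chervonenkis (1971), in the unbalanced form used by Komlós et al. (1992); the logarithmic integral (Koosis, 1988); and Landau's concentration operator. The new step combines them at a scale chosen by a pigeonhole argument around the maximum of the error.

## 2 Background and Problem Formulation

The dimension $d$ is fixed. We write $Q_r=[-r,r]^d$, $B(r)$ for the centered Euclidean ball, and $|E|$ for volume. The spectrum of a function is the support of its Fourier transform. Positive constants $c,C$ may change from line to line.

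### 2.1 Stationary kernels and kernel ridge regression

A stationary kernel with spectral density $m$ is $K(x)=\int e^{2\pi i s\cdot x}m(s)\,ds$. Its reproducing kernel Hilbert space $\mathbb H$ has norm $\|f\|_{\mathbb H}^2=\int|\hat f|^2/m$.

We observe $y_i=f^*(x_i)+\varepsilon_i$ with i.i.d. centered noise of finite variance. The KRR fitted values are $K_n(K_n+n\lambda I)^{-1}Y$. Let $\mathcal R(K_n)$ be their mean squared error, averaged over the noise. The leverage scores and the statistical dimension are

$$
\ell_i=\big[K_n(K_n+n\lambda I)^{-1}\big]_{ii}=\frac1n\sup_{f}\frac{f(x_i)^2}{\|f\|_n^2+\lambda\|f\|_{\mathbb H}^2},\qquad d_{stat}=\sum_i\ell_i,
$$

where $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$.

### 2.2 Nyström methods with importance subsampling

Draw $d_{sub}$ indices independently from a distribution $\{q_i\}$. Let $Z$ be the resulting landmark set and $\widehat K_n$ the Nyström approximation. The matrix $K_n-\widehat K_n$ is the Gram matrix of the evaluation functionals restricted to functions that vanish on $Z$. Hence

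$$
\|K_n-\widehat K_n\|=n\sup\{\|f\|_n^2:\ \|f\|_{\mathbb H}\le1,\ f|_Z=0\}.\tag{1}
$$

Its diagonal entries are values of the kriging variance

$$
\operatorname{var}_Z(x)=\sup\{f(x)^2:\ \|f\|_{\mathbb H}\le1,\ f|_Z=0\}.
$$

Spectral error controls the risk for every $f^*$ (Bach, 2013; Musco and Musco, 2017):

$$
\mathcal R(\widehat K_n)\le\big(1+\|K_n-\widehat K_n\|/(n\lambda)\big)^2\,\mathcal R(K_n).\tag{2}
$$

Indeed, the resolvent identity bounds the bias by this factor, and the variance does not increase because $\widehat K_n\preceq K_n$.

### 2.3 The analytic leverage formula

For inputs with density $p$, Chen and Yang approximate $n\ell_i$ by

$$
\widetilde K_\lambda(x_i,x_i)=\int\frac{ds}{p(x_i)+\lambda/m(s)}.
$$

Pauwels et al. (2018) give related asymptotics. Sampling with these scores places landmarks near $x$ with intensity

$$
p(x)\widetilde K_\lambda(x,x)=\int\frac{p(x)m(s)}{p(x)m(s)+\lambda}\,ds.\tag{3}
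$$

If $m$ decays quickly, the integrand is nearly the indicator of $\{p(x)m>\lambda\}$. So (3) is Landau's density for the frequencies that KRR retains. This observation motivates our results.

## 3 Leverage Score Sampling at the Critical Density

### 3.1 The algorithm and a heuristic derivation

Consider the kernel $K(x/\sigma)$ with bandwidth $\sigma$, where $-\log m(s)\sim\|s\|_*^\beta$ for a norm $\|\cdot\|_*$ whose unit ball has volume $\omega$. Put

$$
L=\log(\sigma^d/\lambda),\qquad D_\lambda=\omega L^{d/\beta}\sigma^{-d},\qquad\varrho=\sigma L^{1-1/\beta}.
$$

The intensity (3) is asymptotic to $D_\lambda$. The length $\varrho$ is the width of a boundary layer in which (3) underestimates the scores. On $[0,1]^d$ we compensate with the factor

$$
\chi(x)=\prod_{j=1}^d\max\Big\{1,\frac{\sqrt\varrho}{\min(x_j,1-x_j)}\Big\}^{1/2},
$$

whose integral tends to one as $\varrho\to0$.

**Algorithm 1** (input: $x_1,\dots,x_n$ and $\epsilon>0$).

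1. Compute a histogram estimate $\hat p$ with $\lfloor n^{1/(2d)}\rfloor$ bins per side.
2. Set $\tilde\ell_i=D_\lambda\chi(x_i)/(n\hat p(x_i))$.
3. Draw $d_{sub}=\lceil(1+\epsilon)\sum_i\tilde\ell_i\rceil$ landmarks independently, with $q_i\propto\tilde\ell_i$.

Here is a heuristic reason why no logarithm is needed. The largest hole among $N$ random points has radius about $(\log N)^{1/d}$ mean spacings. A band-limited function can grow by $\exp(C(\log N)^{1/d})$ across such a hole. On the other hand, raising the landmark density by a factor $1+\epsilon$ lowers the unresolved part of the spectrum by $e^{-c\epsilon L}$. When $d\ge2$ and $L\asymp\log n$, the gain exceeds the loss.

The real difficulty is to show that barely supercritical points have no defect worse than these holes. On the line one can count zeros. In higher dimensions zero sets are hypersurfaces, and a different argument is needed.

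### 3.2 Computational complexity

The scores in Algorithm 1 take $O(n)$ time and no kernel evaluations. Under Theorem 2, the subsequent Nyström step uses $(1+\epsilon+o(1))\,nd_{stat}$ kernel evaluations and $O(nd_{stat}^2)$ operations. The standard guarantee gives $O(nd_{stat}^2\log^2d_{stat})$ operations.

### 3.3 Theoretical results

Limits are taken as $n\to\infty$, with $\sigma$ and $\lambda$ depending on $n$.

**Assumption 1.** The kernel is $K(x/\sigma)$ with $0<\sigma\le1$. The spectral density $m$ of $K$ is continuous and positive, and $-\log m(s)\sim\|s\|_*^\beta$ as $s\to\infty$, for some norm and some $\beta>0$.

**Assumption 2.** The inputs are i.i.d. from a fixed density $p$ on $[0,1]^d$ that is bounded above and away from zero.

**Assumption 3.** We have $L\to\infty$, $\log(1/\sigma)=o(L^d)$, and $L^{(3+1/\beta)d}=O(n\sigma^d)$.

Assumption 1 covers Gaussian kernels ($\beta=2$) and integrable rational quadratic kernels ($\beta=1$). For $d\ge2$, Assumption 3 holds whenever $\sigma=n^{-a}$ and $\lambda=n^{-b}$ with $0\le ad<\min(1,b)$.

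**Theorem 1 (Sharp landmark threshold).** *Let Assumptions 1–3 hold and fix $\epsilon\in(0,1)$. The following hold with probability tending to one.*

*(a) If $d_{sub}q_i\ge(1+\epsilon)\ell_i$ for all $i$, then*

$$
\|K_n-\widehat K_n\|\le n\lambda e^{\epsilon L}\le n\lambda^{1-\epsilon}.
$$

*This includes $\lceil(1+\epsilon)d_{stat}\rceil$ draws from $q_i=\ell_i/d_{stat}$.*

*(b) Every matrix of rank at most $(1-\epsilon)d_{stat}$ is at spectral distance at least $n\lambda e^{-\epsilon L}\ge n\lambda^{1+\epsilon}$ from $K_n$.*

In the regime where the analytic formula applies, the factors $e^{\pm\epsilon L}$ can be removed.

**Theorem 2 (Analytic scores).** *Let Assumptions 1–3 hold, let $p$ be continuous, and let $\varrho\to0$. Fix $\epsilon\in(0,1)$. Then Algorithm 1 satisfies, in probability,*

$$
\frac{d_{stat}}{D_\lambda}\to1,\qquad\frac{d_{sub}}{d_{stat}}\to1+\epsilon,\qquad\frac{\|K_n-\widehat K_n\|}{n\lambda}\to0.
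$$

*Hence $\mathcal R(\widehat K_n)\le(1+o_P(1))\mathcal R(K_n)$ for all $f^*$ simultaneously. In contrast, the smallest spectral error at rank $(1-\epsilon)d_{stat}$, divided by $n\lambda$, tends to infinity.*

The next theorem makes no assumption on the decay of $m$.

**Theorem 3 (Random sampling at Landau's density).** *Let $d\ge2$, and let $S=-S\subset\mathbb R^d$ be compact with $|S|<1$.*

*(a) Let $X$ be a Poisson process of unit intensity. There is a random variable $M$ with all moments finite such that every bounded real function $f$ with spectrum in $S$ satisfies*

$$
|f(0)|\le M\sup_{x\in X}|f(x)|.
$$

*(b) Let $Z$ be a Poisson process whose intensity is at least $I$ on $x+Q_r$, where $0<r\le\infty$. For every stationary kernel with a spectral density $m$,*

$$
\mathbb E\operatorname{var}_Z(x)\le C\int_{\mathbb R^d\setminus I^{1/d}S}m(s)\,ds+CK(0)e^{-cI^{1/d}r}.
$$

*The constants depend only on $S$.*

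For a Matérn kernel of smoothness $\nu$, the rule of Chen and Yang produces landmarks with density proportional to $p^{d/(2\nu+d)}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel operator on $L_2(p)$. The best trace error at rank $k$ is $\sum_{j>k}\mu_j$.

**Corollary 4 (Matérn kernels).** *Let $d\ge2$, and let $p$ be continuous and positive on $[0,1]^d$. Let $Z$ consist of $\lceil(1+\epsilon)k\rceil$ i.i.d. points with density proportional to $p^{d/(2\nu+d)}$. Then*

$$
\limsup_{k\to\infty}\frac{\mathbb E\int\operatorname{var}_Z(x)\,p(x)\,dx}{\sum_{j>k}\mu_j}\le C_{\epsilon,d}\,(1+\epsilon/2)^{-2\nu/d}.
$$

*The constant does not depend on $\nu$ or $p$. So for large $\nu$ these landmarks beat the best rank-$k$ approximation.*

## 4 Comparison with Lattice Landmarks

We report no numerical experiments and give an analytic comparison instead. Regular grids, especially the triangular one, are the customary designs for kriging (Yfantis et al., 1987). Let $\Delta_d$ be the largest density of a lattice packing of balls. The lower bounds below use the aliasing argument of Petersen and Middleton.

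**Proposition 5.** *Let $d\ge2$, and let $\Gamma$ be a translated lattice with $I$ points per unit volume.*

*(a) In the setting of Theorem 2, let $\|\cdot\|_*$ be a multiple of the Euclidean norm. If $I\le(1-\epsilon)D_\lambda/\Delta_d$ and $Z\subset\Gamma$, then $\|K_n-\widehat K_n\|/(n\lambda)\to\infty$ in probability.*

*(b) Fix an isotropic Gaussian kernel, or a Matérn kernel with $\nu\ge\nu_0(d)$. For all large $I$, a Poisson process of intensity $I$ has smaller mean kriging variance than every such $\Gamma$.*

Lattices therefore need an oversampling factor of at least $1/\Delta_d$. This is about $1.10$ for $d=2$, $1.35$ for $d=3$, and $3.94$ for $d=8$.

## 5 Conclusion and future work

For smooth stationary kernels, independent leverage score sampling needs asymptotically no more landmarks than the rank of the best low-rank approximation.

The results are asymptotic in fixed dimension, and our constants grow rapidly as $\epsilon\to0$. We have not determined the width of the transition, or whether the condition $\log(1/\sigma)=o(L^d)$ is necessary. General domains and unbounded supports also remain open, since our boundary argument uses the faces of the cube.

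# Appendix

Section A lists the cited results, and Section B proves three general lemmas. Section C derives Theorem 3 and Corollary 4, and shows the main argument in its simplest form. Section D studies the population leverage scores. Section E proves Theorems 1 and 2, and Section F proves Proposition 5.

## A USEFUL FACTS

**(F1)** Let $V$ be a real function space of dimension $N\ge1$, and let $Y$ have at most $y$ points, where $y\ge N$. As $g$ ranges over $V$, there are at most $(2ey/N)^N$ sets $\{x\in Y:|g(x)|\le1\}$. This is Sauer's bound for the sets $\{(x,\pm):\pm g(x)>1\}$, whose VC dimension is at most $N$ (Wenocur and Dudley, 1981).

**(F2)** Let $|g|\le1$ have spectrum in $B(W)$. Its restriction $\phi$ to any line is entire, with $|\phi(z)|\le e^{2\pi W|\operatorname{Im}z|}$. For $y>0$ (Koosis, 1988),

$$
\log|\phi(iy)|\le2\pi Wy+\frac y\pi\int\frac{\log|\phi(t)|}{t^2+y^2}\,dt.
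$$

**(F3)** Let $P$ be a polynomial of degree at most $k$, where $k\ge1$, and let $Q$ be a cube of side $\rho$.

1. For $E\subset Q$, we have $\sup_Q|P|\le(4d|Q|/|E|)^k\sup_E|P|$ (Brudnyi and Ganzburg, 1973).
2. Let $Q^\circ$ be $Q$ with a margin $\theta^2\rho$ removed, where $\theta\le1/2$. Then $\sup_Q|P|\le e^{C\theta k}\sup_{Q^\circ}|P|$, by Chebyshev's inequality in each coordinate.
3. Let $t_j$ be the distance from $x_j$ to the endpoints of the $j$th side. The bounds for Legendre polynomials (Szegő, 1975, Chapter 7) give

$$
P(x)^2\le C\prod_j\Big(\frac k\rho\min\{k,\sqrt{\rho/t_j}\}\Big)\int_QP^2.
$$

**(F4)** If $b(t)=\sum_{|l|\le j}c_le^{2\pi ilt}$ and $E\subset[0,1]$, then $\sum|c_l|\le(C/|E|)^{2j}\sup_E|b|$ (Nazarov, 1993).

**(F5)** Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|^2\le U$. Suppose $\Sigma=\mathbb E\,\xi_1\otimes\xi_1$ satisfies $1/2\le\|\Sigma\|\le1$. If $U\log(2+\operatorname{Tr}\Sigma)/n\to0$, then $\|n^{-1}\sum\xi_i\otimes\xi_i-\Sigma\|\to0$ in probability (Tropp, 2015, Chapter 7; Minsker, 2017).

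**(F6)** For a Matérn kernel, put $\gamma=d/(2\nu+d)$ and write $m(s)\sim a\,|B(|s|)|^{-1/\gamma}$. In the setting of Corollary 4, $\mu_j\sim a\,(j^{-1}\int p^\gamma)^{1/\gamma}$ (Widom, 1963). Also $\operatorname{var}_Z\le Ch_Z^{2\nu}$ on the cube, where $h_Z$ is the fill distance (Wu and Schaback, 1993).

## B THREE LEMMAS

The first lemma says that a function which is small on a slightly supercritical sample is equally small on a fixed fraction of the space.

**Lemma 6 (Small values spread).** *For every $\epsilon>0$ there are $\delta,c,C>0$ with the following property. Let $X$ be a Poisson process whose intensity measure $\pi$ has total mass $\mu$. Let $V$ be a real space of continuous functions with $(1+\epsilon)\dim V\le\mu$. With probability at least $1-Ce^{-c\mu}$, for all $g\in V$ and $t>0$,*

$$
|g|\le t\text{ on }X\quad\Longrightarrow\quad\pi(|g|\le t)\ge\delta\mu.
$$

*Proof.* By scaling take $t=1$, and assume $N=\dim V\ge1$. Put $E_g=\{|g|\le1\}$ and $\eta=\epsilon/(2+2\epsilon)$, so that $N\le(1-2\eta)\mu$. Fix $A\ge2$ and set $\delta=1/A$. Realize $X$ by keeping each point of a Poisson process $Y$ of intensity $A\pi$ with probability $1/A$.

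Let $\mathcal B$ be the event that $(1-\eta)\mu\le\#X\le2\mu$ and some $g$ has $X\subset E_g$ and $\pi(E_g)<\delta\mu$. Condition on such an $X$ and fix such a $g$. The process $Y\setminus X$ is independent of $X$. By Markov's inequality, with probability at least $1/2$ it has at most $4\mu$ points in $E_g$ and at most $4A\mu$ points in all.

Thus, with probability at least $\mathbb P(\mathcal B)/2$, we have $\#Y\le5A\mu$, and some set $Y\cap E_g$ of size at most $6\mu$ contains at least $(1-\eta)\mu$ kept points.

Now condition on $Y$. By (F1), the number of sets $Y\cap E_g$ is at most

$$
(10eA\mu/N)^N\le A^N(10e)^\mu.
$$

A given set of size at most $6\mu$ contains that many kept points with probability at most $2^{6\mu}A^{-(1-\eta)\mu}$. Hence $\mathbb P(\mathcal B)\le2(640e\,A^{-\eta})^\mu$. Take $A$ large and add the Poisson tail bounds for $\#X$. ∎

The second lemma says that, near its maximum, a band-limited function cannot be exponentially small on a fixed fraction of the space at every scale.

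**Lemma 7 (A good scale).** *Let $|g|\le1$ have spectrum in $B(W)$, with $|g(0)|\ge1/4$. Let $r\ge1/W$ and $r_j=2^jr$. For every integer $J\ge1$ there is $j\in\{0,\dots,J-1\}$ such that, for all $\kappa>0$,*

$$
\big|\{x\in Q_{4r_j}:|g(x)|\le e^{-\kappa r_j}\}\big|\le\frac{C_dW}{\kappa J}\,r_j^d.
$$

*Proof.* Put $u=-\log|g|\ge0$. On any line through the origin, Cauchy's estimate gives $|\phi'|\le CW$ for $|\operatorname{Im}z|\le1/W$. So $|\phi(iy)|\ge1/8$ at $y=c/W$. Apply (F2) and integrate over directions to obtain

$$
\int_{\mathbb R^d}\frac{u(x)\,dx}{|x|^{d-1}(|x|^2+y^2)}\le CW.
$$

Since $y\le r$,

$$
\sum_{j\ge0}r_j^{-d-1}1_{Q_{4r_j}}(x)\le C\max(|x|,r)^{-d-1}\le\frac{C}{|x|^{d-1}(|x|^2+y^2)}.
$$

Hence $\sum_jr_j^{-d-1}\int_{Q_{4r_j}}u\le CW$. One of the first $J$ terms is at most $CW/J$, and Markov's inequality finishes the proof. ∎

**Lemma 8 (Windows).** *Let $0<\tau\le1$, $\tau Wr\ge C_d$, and $r'=(1+\tau)r$. There are an integer $q\ge\max(c\tau Wr,d+1)$ and a function $w:\mathbb R^d\to[0,1]$ with spectrum in $B(W)$ such that*

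$$
w\ge1-2^{-q}\text{ on }Q_r,\qquad w(x)\le\Big(\frac{r'}{2\|x\|_\infty}\Big)^q\text{ for }\|x\|_\infty\ge r',\qquad\|\hat w\|_1\le C(Wr)^d.
$$

*Proof.* Put $a=4/(\tau r)$ and $q=\lfloor\pi W/(a\sqrt d)\rfloor$. Let $\xi$ have independent coordinates with density proportional to $(\sin(at)/(at))^{2q}$. Set

$$
w(x)=\mathbb P\big(x+\xi\in Q_{(1+\tau/2)r}\big).
$$

Its spectrum lies in $Q_{qa/\pi}\subset B(W)$, and $|\hat w|\le(4r)^d$.

Since $\int(\sin t/t)^{2q}dt\ge c/\sqrt q$, we have $\mathbb P(a\|\xi\|_\infty\ge u)\le Cu^{1-2q}\le u^{-q}$ for $u\ge2$. Use $u=2$ for the first bound and $u=2\|x\|_\infty/r'$ for the second. ∎

## C RANDOM SAMPLING AT LANDAU'S DENSITY

### C.1 Proof of Theorem 3

**Part (a).** Write $S_\tau=S+B(\tau)$. By compactness, we can fix $\tau\in(0,1]$ with $(1+\tau)^d|S_{3\tau}|<1$.

For a cube $Q=z+Q_r$, let $V_Q$ be the space of real trigonometric polynomials with period $2r'=2(1+\tau)r$ in each coordinate and frequencies in $S_{2\tau}$. For large $r$,

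$$
\dim V_Q\le(1+\tau)^d|S_{3\tau}|\,|Q|.
$$

So Lemma 6 applies to $V_Q$ and $X\cap Q$, with $\delta$ independent of $Q$. Call $Q$ *good* if its conclusion holds.

Let $J$ and $r_*$ be large constants. For $z\in\mathbb Z^d$, let $r(z)$ be the least integer $r\ge r_*$ such that the cubes $z+Q_{2^jr}$, $0\le j<J$, are all good. Then $\mathbb P(r(z)>r)\le Ce^{-cr^d}$.

Let $f\ne0$ be bounded, with spectrum in $S$ and $|f|\le1$ on $X$. Fix a real Schwartz function $v$ with $v(0)=1$ and spectrum in $B(\tau)$. Put $g=fv/\|fv\|_\infty$. Choose $x_0$ with $|g(x_0)|=1$, and let $z$ be a nearest integer point. Lemma 7, centered at $x_0$, gives $r=2^jr(z)$ with $j<J$ such that the good cube $Q=z+Q_r$ satisfies

$$
|\{x\in Q:|g(x)|\le e^{-\kappa r}\}|\le\frac C{\kappa J}|Q|.\tag{4}
$$

Take $w$ from Lemma 8 with $W=\tau$, and let $h=g\,w(\cdot-z)$. The periodization $F=\sum_{l\in\mathbb Z^d}h(\cdot+2r'l)$ belongs to $V_Q$. On $Q$ we have $|F-h|\le C2^{-q}$. Choose $\kappa$ depending only on $\tau$ and $d$, and $r_*$ large, so that this is at most $t=e^{-\kappa r}/6$.

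Suppose $|g|\le t$ on $X\cap Q$. Then $|F|\le2t$ there. Since $Q$ is good, $|F|\le2t$ on a subset of volume at least $\delta|Q|$. On that subset $|h|\le3t$, so $|g|\le6t$. This contradicts (4) once $J>C/(\kappa\delta)$.

Hence some $y\in X\cap Q$ has $|g(y)|>t$, and

$$
|f(0)|\le\|fv\|_\infty\le|v(y)|/t\le Ce^{Cr(z)}(1+|z|)^{-d-1}.
$$

Let $M$ be the supremum of the last expression over $z$. Since $d\ge2$, all exponential moments of $r(z)$ are finite, uniformly in $z$. Summing over $z$ shows that every moment of $M$ is finite.

**Part (b).** Rescale so that $I=1$ and $x=0$. For bounded $r$ the claim follows from $\operatorname{var}_Z\le K(0)$, and the case $r=\infty$ follows by letting $r$ grow. So let $r$ be large and finite. Thin $Z\cap Q_r$ to unit intensity, and extend it independently to a unit-intensity process $X$ on $\mathbb R^d$.

Let $\|f\|_{\mathbb H}\le1$ and $f|_Z=0$. Define $f_0$ by $\hat f_0=\hat f1_S$. By Cauchy–Schwarz,

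$$
\|f_0\|_\infty\le K(0)^{1/2},\qquad\|f-f_0\|_\infty\le E:=\Big(\int_{S^c}m\Big)^{1/2}.
$$

Lemma 8 gives $w$ with spectrum in $B(\tau)$, with $w(0)\ge1/2$, and with $w\le e^{-cr}$ outside $Q_r$. Then $|f_0w|\le E+K(0)^{1/2}e^{-cr}$ on $X$. Part (a) for $S_\tau$ yields

$$
|f(0)|\le(1+2M)\big(E+K(0)^{1/2}e^{-cr}\big).
$$

Square and take expectations. ∎

### C.2 Proof of Corollary 4

Let $u=p^\gamma/\int p^\gamma$. Except with probability $e^{-ck}$, the set $Z$ contains a Poisson process of intensity $(1+3\epsilon/4)ku$. Put $r=k^{-1/(2d)}$.

Suppose $x+Q_r$ lies in the cube. For large $k$, apply Theorem 3(b) with $I=(1+2\epsilon/3)ku(x)$ and with $S$ the ball of volume $(1+\epsilon/2)/(1+2\epsilon/3)$. The mass of $m$ outside a centered ball of volume $V$ is asymptotic to $\frac{ad}{2\nu}V^{-2\nu/d}$. So these points contribute at most

$$
(C_{\epsilon,d}+o(1))\,(1+\epsilon/2)^{-2\nu/d}\cdot\frac{ad}{2\nu}k^{-2\nu/d}\int p\,u^{-2\nu/d}.
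$$

We have $\int p\,u^{-2\nu/d}=(\int p^\gamma)^{1/\gamma}$. By (F6), the factor after the dot is therefore asymptotic to $\sum_{j>k}\mu_j$.

A union bound over a grid gives $\mathbb Eh_Z^{2\nu}=O((\log k/k)^{2\nu/d})$. The remaining points have volume $O(r)$, so by (F6) they contribute $o(k^{-2\nu/d})$. ∎

## D PROPERTIES OF THE LEVERAGE SCORES

We now work under Assumptions 1–3, with $L$ large. Rescale space so that the bandwidth is one. The domain becomes $\Omega=[0,T]^d$ with $T=1/\sigma$, and the regularization parameter becomes $e^{-L}$. We keep the name $p$ for the weight $p(\sigma\,\cdot)$. Put

$$
R=L^{1/\beta},\qquad\rho=\min(T,L/R),\qquad\Lambda=\frac L{R\rho}\ge1,\qquad k=\Big\lceil\frac{C_0L}{\log(e\Lambda)}\Big\rceil,
$$

where $C_0$ is a large constant. Note that $\rho\le L$, $\Lambda\le L$, and $k\le CL$.

To allow multiplication by windows, we enlarge the space slightly. Define

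$$
\tilde m(s)=m(s)+e^{-3L}(1+|s|)^{-d-1},\qquad\|g\|^2=\int\frac{|\hat g|^2}{\tilde m}\le\|g\|_{\mathbb H}^2.
$$

Set

$$
\|g\|_L^2=\int_\Omega g^2p+e^{-L}\|g\|^2,\qquad G(x)=\sup_g\frac{g(x)^2}{\|g\|_L^2},\qquad\ell(x)=p(x)G(x).
$$

Let $G^0$ be defined like $G$, with $\|\cdot\|_{\mathbb H}$ in place of $\|\cdot\|$. We write $\|\hat b\|_1$ for the total variation of $\hat b$.

**Lemma 9.**

*(i) For every $\eta>0$ there is $\theta>0$ such that $\tilde m(s+t)\ge e^{-2\eta L}\tilde m(s)$ whenever $|t|\le\theta R$. Hence $\|bg\|\le e^{\eta L}\|\hat b\|_1\|g\|$ if $b$ has spectrum in $B(\theta R)$.*

*(ii) On any cube of side at most $\rho$, every $g$ is uniformly within $Ce^{-3L/2}\|g\|$ of a polynomial of degree less than $k$.*

*Proof.* For a large constant $C_1$ and $|s|\ge C_1R$, the density $m$ is smaller than the added term. So the ratio in (i) is bounded below by a constant when $|s|\ge2C_1R$. On bounded sets, $L^{-1}\log\tilde m(Ru)$ converges uniformly to the continuous function $-\min(\|u\|_*^\beta,3)$. This proves the first claim. Minkowski's inequality gives the multiplier bound.

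For (ii), the frequencies outside $B(C_1R)$ contribute at most $Ce^{-3L/2}\|g\|$, by Cauchy–Schwarz. Expand the remaining exponentials in Taylor series. Since $\|\hat g\|_1\le C\|g\|$, the remainder is at most $C(C_2R\rho/k)^k\|g\|$. For large $C_0$ we have $C_2R\rho/k\le(e\Lambda)^{-1/2}$. The remainder is then at most $Ce^{-C_0L/2}\|g\|$. ∎

**Lemma 10.**

*(i) Uniformly on $\Omega$, we have $G^0\le G\le(1+o(1))G^0$. With $t_j=\min(x_j,T-x_j)$,*

$$
cR^d\le\ell(x)\le C\prod_j\Big(\frac k\rho\min\big\{k,\max(1,\rho/t_j)^{1/2}\big\}\Big).\tag{5}
$$

*In particular, $G\le C(L\max(L,R))^d$.*

*(ii) If $\rho=T$, then $\int_\Omega\ell\ge ck^d$.*

*(iii) Let $p$ be continuous and $\varrho\to0$. For every $\eta>0$ and large $n$,*

$$
(1-\eta)\omega R^d\le\ell(x)\le(1+\eta)\omega R^d\chi(\sigma x)\quad\text{on }\Omega.
$$

*This remains true if $\chi$ is formed with a constant multiple of $\varrho$.*

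*Proof.* (i) Let $E=\{\|s\|_*\le(1-\eta)R\}$ and $\hat v=1_E/|E|$. Then $v(0)=1$, $\|v\|_2^2=1/|E|$, and $e^{-L}\|v\|_{\mathbb H}^2=o(1/|E|)$. Testing with $v(\cdot-x)$ gives $G^0\ge cR^d$.

Let $\|g\|_L\le1$, so that $\|g\|\le e^{L/2}$. Define $g_1$ by $\hat g_1=\hat g\,m/\tilde m$. Then $\|g_1\|_{\mathbb H}\le\|g\|$, and $g-g_1$ has $L_2$ norm and sup norm $O(e^{-L})$. Hence $G\le(1+o(1))G^0$.

For the upper bound in (5), choose a cube of side $\rho$ in $\Omega$ such that each $x_j$ is at least $\min(t_j,\rho/2)$ from the ends of its side. Apply Lemma 9(ii) and then (F3.3) on this cube.

(ii) Let $j=\lfloor c_0k\rfloor$. Let $b$ range over the real trigonometric polynomials with frequencies in $\frac{c_1}{\Lambda T}\{-j,\dots,j\}^d$. Since $\Lambda T=L/R$, a small $c_1$ puts these frequencies in the ball of Lemma 9(i) for $\eta=1/8$.

In one variable, apply (F4) to the part of $[0,T]$ on which $b^2$ is at most twice its mean. This part has relative length at least $1/2$. We obtain a bound on the Euclidean norm of the coefficients by the $L_2$ norm, and this bound tensorizes. For small $c_0$,

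$$
\|\hat b\|_1\le Ck^{d/2}(C\Lambda)^{2jd}\|b\|_{L_2(\Omega)}\le e^{L/8}\|b\|_{L_2(\Omega)}.
$$

Let $\hat v$ be the normalized indicator of $B(c/T)$. Then $v\ge1/2$ on $\Omega$ and $\|v\|\le CL^{d/2}$. So $e^{-L}\|bv\|^2\le\int_\Omega(bv)^2p$ on a space of dimension $(2j+1)^d$. The trace of the form $\int_\Omega g^2p$ with respect to $\|\cdot\|_L$ equals $\int_\Omega\ell$, and is therefore at least $(2j+1)^d/2$.

(iii) The test function in (i) concentrates at scale $1/R=o(T)$. Continuity of $p$ then gives the lower bound.

For the upper bound, note that now $\rho=L/R=\varrho T$. Take $\eta$ small and $\theta$ from Lemma 9(i). Lemma 8 gives a constant $A'\ge1$ and a window $w$ with spectrum in $B(\theta R)$, such that $w(0)\ge1-e^{-L}$ and $w\le e^{-L}$ outside $Q_{A'\rho}$.

Suppose $x+Q_{A'\rho}\subset\Omega$ and $\|g\|_L\le1$. Since $\|g\|_2\le Ce^{L/2}$, the function $h=g\,w(\cdot-x)$ satisfies

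$$
\|h\|_2^2\le\frac{1+o(1)}{p(x)},\qquad\|h\|\le CL^de^{L/2+\eta L}.
$$

Let $E'=\{\|s\|_*^\beta\le(1+3\eta)L\}$. By Cauchy–Schwarz, the frequencies outside $E'$ contribute $o(1)$ to $h(x)$. Those inside contribute at most $|E'|^{1/2}\|h\|_2$. Thus $\ell(x)\le(1+o(1))(1+3\eta)^{d/\beta}\omega R^d$, which suffices because $\eta$ is arbitrary.

Otherwise some $t_j<A'\rho$. Then $\chi(\sigma x)$ exceeds $\prod_j\max(1,\rho/t_j)^{1/2}$ by a factor of at least $(A'\sqrt\varrho)^{-1/2}$. This factor tends to infinity, so (5) gives the claim. ∎

The next lemma bounds the local dimension by the local leverage mass.

**Lemma 11.** *Let $U\subset\Omega$ be a cube and $0<\tau\le1$. There is a space $V$ with $\dim V\le(1+\tau)\int_U\ell$ such that every $h$ has an $h'\in V$ with*

$$
|h(x)-h'(x)|^2\le\frac2\tau G(x)\Big(\int_{\Omega\setminus U}h^2p+e^{-L}\|h\|^2\Big)\qquad\text{for all }x\in\Omega.
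$$

*Proof.* Define $\mathcal C$ by $\langle h,\mathcal Ch\rangle_L=\int_Uh^2p$. Then $0\preceq\mathcal C\preceq I$ and $\operatorname{Tr}\mathcal C=\int_U\ell$. Let $V$ be spanned by the eigenfunctions with eigenvalue at least $1/(1+\tau)$, and let $h'$ be the orthogonal projection of $h$ on $V$.

On $V^\perp$ we have $I-\mathcal C\succeq\tau/2$. Hence $\|h-h'\|_L^2\le\frac2\tau\langle h,(I-\mathcal C)h\rangle_L$. Now use the definition of $G$. ∎

## E THE LANDMARK THRESHOLD

### E.1 The population result

**Proposition 12.** *Fix $\epsilon\in(0,1)$, and let $X$ be a Poisson process of intensity $(1+\epsilon)\ell$ on $\Omega$. With probability tending to one, every $f$ that vanishes on $X$ satisfies*

$$
\sup_\Omega|f|\le e^{-L/2+\epsilon L}\|f\|,\qquad\int_\Omega f^2p\le Ce^{-L+4\epsilon L}\|f\|^2.\tag{6}
$$

*Proof.* We first deduce the second bound from the first. Fix a real Schwartz function $v$ with compact spectrum and $v(0)=1$. For $y\in\Omega$, apply the first bound to $f\,v(\cdot-y)$ at the point $y$. Then integrate over $y$, using Plancherel's theorem and Lemma 9(i):

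$$
\int\|f\,v(\cdot-y)\|^2dy=\iint\frac{|\hat f(s)|^2|\hat v(t)|^2}{\tilde m(s+t)}\,ds\,dt\le Ce^{2\epsilon L}\|f\|^2.
$$

It remains to prove the first bound. Normalize $\|f\|=1$, and let $\delta$ be given by Lemma 6 for $\epsilon/3$. We split into two cases, according to a large constant $A>1$.

**Case I: $\Lambda\ge A$.** Here $\rho=T$. Take $V$ from Lemma 11 with $U=\Omega$ and $\tau=\epsilon/2$. Since $\int\ell\to\infty$, the conclusion of Lemma 6 holds with probability tending to one.

The function $f$ is uniformly within $t=L^Ce^{-L/2}$ of an element of $V$. Hence $|f|\le2t$ on a set $E$ with $\int_E\ell\ge c\delta k^d$, by Lemma 10(ii). By (5), $(T/k)^d\ell(Ty)$ is bounded by a fixed integrable function of $y\in[0,1]^d$. So $|E|\ge\delta'T^d$, with $\delta'>0$ independent of $A$.

Lemma 9(ii) and (F3.1) now give $\sup_\Omega|f|\le Ct\,(4d/\delta')^k$. Since $k\le1+C_0L/\log A$, this proves (6) for a large $A$. Fix that $A$.

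**Case II: $\Lambda<A$.** Here $L/A\le R\rho\le L$. Put $\eta=\epsilon/4$. We choose constants $\theta,a,\tau,\kappa,J$ in this order. None of them depends on $f$ or $n$. Suppose that $M=\sup_\Omega|f|>e^{-L/2+4\eta L}$.

*Step 1: move the maximum away from the boundary.* Let $\phi(t)=\frac12(1-\sin t/t)$. It satisfies $c\min(1,t^2)\le\phi(t)\le\min(1,t^2)$ and $\|\hat\phi\|_1=1$. Take $\theta$ small enough for Lemma 9(i), and put

$$
b(x)=\prod_j\Big[\phi\Big(\frac{x_j}\rho\Big)\phi\Big(\frac{T-x_j}\rho\Big)\Big]^N,\qquad N=\lfloor\theta R\rho/\sqrt d\rfloor,\qquad F=fb.
$$

The spectrum of $b$ lies in $B(\theta R)$, so $\|F\|\le e^{\eta L}$.

Apply Lemma 9(ii) and (F3.2) on a cube of side $\rho$ in $\Omega$ that contains a maximizer of $|f|$. This gives a point at distance at least $\theta^2\rho$ from $\partial\Omega$ where $|f|\ge e^{-C\theta L}M$. At that point $b\ge(c\theta^4)^{2d\theta L}$. For small $\theta$, therefore,

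$$
M_F:=\sup_\Omega|F|\ge e^{-\eta L}M\ge e^{-L/2+3\eta L}.\tag{7}
$$

Within distance $a\rho$ of $\partial\Omega$ we have $b\le a^{2N}$. This is less than $e^{-\eta L}$ for a small constant $a\le1/2$. So $M_F$ is attained at a point $x_0$ with $x_0+Q_{a\rho}\subset\Omega$.

*Step 2: fix a family of cubes.* Put $r_0=2^{-J-2}a\rho$. Consider the cubes $Q=z+Q_r$ with $z\in r_0\mathbb Z^d$ and $r=2^jr_0$, $0\le j<J$, for which $z+Q_{2r}$ lies in $\Omega$ at distance at least $a\rho/2$ from $\partial\Omega$.

On that region, (5) gives $\ell\asymp R^d$, with constants independent of $\tau,\kappa,J$. Let $V_Q$ be the space of Lemma 11 for $U=z+Q_{(1+\tau)r}$. For small $\tau$,

$$
\dim V_Q\le(1+\epsilon/2)\int_Q\ell.
$$

Each cube has leverage mass at least $cL^d$. There are at most $C(TR)^d=e^{o(L^d)}$ cubes, by Assumption 3. So with probability tending to one, the conclusion of Lemma 6 holds for every pair $(V_Q,X\cap Q)$. This event does not depend on $f$, and we work on it.

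*Step 3: find a cube on which $F$ is rarely small.* By Lemma 9(ii) and (7), there is a polynomial $P$ of degree less than $k$ with $|F-P|\le e^{-L}M_F$ on $x_0+Q_{a\rho}$. Taking the sine coordinatewise, define

$$
g(u)=\frac{P\big(x_0+a\rho\sin(u/(a\rho))\big)}{2M_F}.
$$

Then $|g|\le1$ on $\mathbb R^d$ and $|g(0)|\ge1/4$. The spectrum of $g$ lies in $B(W)$ with $W=k/(a\rho)\le CR$. For large $L$ we have $r_0\ge1/W$.

Let $r=2^jr_0$ be the scale given by Lemma 7. The sine map does not increase volumes, and the image of $Q_{4r}$ contains $Q_{2r}$. Let $z\in r_0\mathbb Z^d$ be nearest to $x_0$. Then $Q=z+Q_r$ belongs to the family of Step 2 and lies in $x_0+Q_{2r}$. For $0<\kappa\le1$ we obtain

$$
\big|\{x\in Q:|F(x)|\le e^{-\kappa Rr}M_F\}\big|\le\frac C{\kappa J}|Q|,\tag{8}
$$

with $C$ independent of $\kappa$ and $J$.

*Step 4: use the landmarks.* Take $w$ from Lemma 8 with $W=\theta R$, and put $h=F\,w(\cdot-z)$. By Lemma 9(i) and (7),

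$$
\int_{\Omega\setminus U}h^2p+e^{-L}\|h\|^2\le L^C\big(e^{-c\tau\theta Rr}+e^{-2\eta L}\big)M_F^2.
$$

Here $c$ depends only on $d$. We also have $c_JL\le Rr\le L$ for some $c_J>0$. So Lemma 11 gives $h'\in V_Q$ with

$$
\sup_Q|h-h'|\le t:=\tfrac14e^{-\kappa Rr}M_F
$$

for large $L$, where $\kappa>0$ depends only on $\tau,\theta,\eta,d$.

Since $h$ vanishes on $X$, we have $|h'|\le t$ on $X\cap Q$. By Step 2, $|h'|\le t$ on a set carrying a fraction $\delta$ of the leverage mass of $Q$. This set has volume at least $\delta''|Q|$, with $\delta''>0$ independent of $J$. On it $|h|\le2t$, and so $|F|\le4t$. This contradicts (8) when $J>C/(\kappa\delta'')$. ∎

### E.2 Proof of Theorem 1

In the original coordinates, put $G_\lambda(x)=T^dG^0(Tx)$ and $\bar d=\int pG_\lambda$. By Lemma 10(i) and Assumption 3,

$$
c(TR)^d\le\bar d\le T^dL^C,\qquad\|G_\lambda\|_\infty\log\bar d=o(n).
$$

Apply (F5) to the representers of evaluation at $x_i$ in the norm whose square is $\int f^2p+\lambda\|f\|_{\mathbb H}^2$. Their covariance has norm at most one and tending to one, because $L\to\infty$. Uniformly in $f$, we obtain

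$$
\Big|\|f\|_n^2-\int f^2p\Big|\le o_P(1)\Big(\int f^2p+\lambda\|f\|_{\mathbb H}^2\Big).\tag{9}
$$

It follows that $n\ell_i=(1+o_P(1))G_\lambda(x_i)$ uniformly in $i$. Chebyshev's inequality then gives $d_{stat}=(1+o_P(1))\bar d$.

**Part (a).** With probability tending to one, an independent Poisson variable $N'$ of mean $(1-\epsilon/8)d_{sub}$ is at most $d_{sub}$. Given the data, the first $N'$ draws include the indices independently, with probabilities

$$
1-e^{-(1-\epsilon/8)d_{sub}q_i}\ge(1+\epsilon/2)\,G_\lambda(x_i)/n.
$$

The inequality holds with probability tending to one, since $\|G_\lambda\|_\infty=o(n)$.

So, outside an event of vanishing probability, $Z$ contains a set that keeps each $x_i$ independently with probability $(1+\epsilon/2)G_\lambda(x_i)/n$. Unconditionally, that set consists of a binomial number of i.i.d. points with density $pG_\lambda/\bar d$, and the binomial mean is $(1+\epsilon/2)\bar d$. With probability tending to one it contains a Poisson process of intensity $(1+\epsilon/3)pG_\lambda$.

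After rescaling, this intensity exceeds $(1+\epsilon/5)\ell$, by Lemma 10(i). Proposition 12 gives

$$
\int f^2p\le C\lambda e^{4\epsilon L/5}\|f\|_{\mathbb H}^2\quad\text{whenever }f|_Z=0.
$$

Equations (9) and (1) complete the proof.

**Part (b).** Let $\lambda'=\lambda e^{-\epsilon L}$, which also satisfies Assumption 3. Suppose a matrix of rank $r$ is within $n\lambda'$ of $K_n$. Then all but $r$ eigenvalues $t$ of $K_n/n$ are at most $\lambda'$. For these,

$$
\frac t{t+\lambda}\le2e^{-\epsilon L}\frac t{t+\lambda'}.
$$

Hence $d_{stat}\le r+2e^{-\epsilon L}d_{stat}(\lambda')$. With probability tending to one, $d_{stat}(\lambda')\le T^dL^C$ and $d_{stat}\ge cT^d$. So $r\ge(1-o_P(1))d_{stat}$. ∎

### E.3 Proof of Theorem 2

Lemma 10(iii) and $\int\chi\to1$ give $\bar d/D_\lambda\to1$. The histogram is uniformly consistent because $p$ is continuous. The law of large numbers for $1/p$ and Markov's inequality for $(\chi-1)/p$ then give $\sum_i\tilde\ell_i/D_\lambda\to1$. This proves the first two limits.

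Put $\lambda'=\lambda e^{-\eta L}$ for a small $\eta\in(0,1)$. Then $D_{\lambda'}=(1+\eta)^{d/\beta}D_\lambda$. Apply Lemma 10(iii) and (9) at $\lambda'$. With probability tending to one,

$$
d_{sub}q_i\ge(1+\epsilon)\tilde\ell_i\ge(1+\epsilon/2)\,\ell_i(\lambda')\quad\text{for all }i.
$$

Theorem 1(a) at $\lambda'$, with parameter $\min(\epsilon/2,\eta/4)$, gives $\|K_n-\widehat K_n\|\le n\lambda e^{-\eta L/2}$. The risk bound follows from (2).

For the lower bound, put $\lambda''=\lambda e^{\eta L}$. For small $\eta$, we have $(1-\epsilon)d_{stat}\le(1-\epsilon/2)d_{stat}(\lambda'')$ with probability tending to one. Theorem 1(b) at $\lambda''$, with the same parameter, gives error at least $n\lambda e^{\eta L/2}$. ∎

## F LATTICES

*Proof of Proposition 5.* Let $\xi$ be a shortest nonzero vector of the dual lattice, whose covolume is $I$. Balls of radius $|\xi|/2$ around the dual lattice form a packing, so

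$$
|B(|\xi|/2)|\le\Delta_dI.
$$

Fix $z_0\in\Gamma$. The function $\psi(x)=\sin(\pi\xi\cdot(x-z_0))$ vanishes on $\Gamma$ and has spectrum $\{\pm\xi/2\}$.

(a) In the rescaled coordinates, $\|\xi/2\|_*\le(1-\epsilon)^{1/d}R$. Fix a real Schwartz function $v$ with compact spectrum and $v\ge1$ on $[0,1]^d\subset\Omega$. Put $f=\psi v$.

We have $|\psi(x)|\le C(1+|x|)\|\psi\|_{L_2([0,1]^d)}$ uniformly in $\xi$ and $z_0$. Indeed, this norm is bounded below when $|\xi|\ge1$, and is comparable to $|\psi(0)|+|\xi|$ otherwise. Hence

$$
\int_\Omega f^2p\ge c\|f\|_2^2\ge e^{-(1-c')L}\|f\|_{\mathbb H}^2
$$

for some $c'>0$ depending on $\epsilon$. Now apply (9) and (1).

(b) In both cases $m$ is radial and decreasing. Define $R_0$ by $|B(R_0)|=I$, and fix $\Delta_d^{1/d}<s_1<s_2<1$. Let $\hat v$ be the normalized indicator of $B((s_1-\Delta_d^{1/d})R_0)$. Testing with $\psi\,v(\cdot-x)$ gives

$$
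\operatorname{var}_\Gamma(x)\ge c_d\,I\,m(s_1R_0)\,\psi(x)^2.
$$

The mean of $\psi^2$ over a period cell is $1/2$. By Theorem 3(b), the Poisson process has mean variance at most $C_d\int_{|s|>s_2R_0}m$.

As $I\to\infty$, the ratio of the Poisson bound to the lattice bound tends to zero for the Gaussian kernel. For the Matérn kernel its limit is at most $C_d\,\nu^{-1}(s_1/s_2)^{2\nu}$, which is less than one for $\nu\ge\nu_0(d)$. ∎
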